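# Which Relations between Training Error and Generalization Error Are Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, for large training sets, every continuous way in which the off-training-set error of a randomly drawn hypothesis can depend on its training error. Wolpert argued that no correlation between the two can be justified a priori, and left open the classification of the situations in which they do correlate and in which over-training occurs. It is shown that exactly one constraint holds for all distributions of hypotheses and targets. When at most half of the input space is seen, a function $c$ can be the generalization error at training error $t$ if and only if there are no $t<t'$ with $c(t')<t$ and $c(t)>t'$. Beyond one half the constraint weakens in an explicit way. The situations themselves are then classified on the exponential scale: with respect to over-fitting, every distribution of hypotheses is equivalent to a mixture of random codes. This identifies the cause of over-training, and shows that the least description length compatible with a given curve is an explicit area. Finally, an exact finite criterion shows that even the correct prior guarantees monotone improvement at every question only when it is essentially a linear code.

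## 1. Introduction

### 1.1 The background to this paper

In section 3 of [1], Wolpert considers the following way to generalize. Fix a distribution over hypothesis functions, called the *substrate*; an example is the distribution of a neural net with random weights. Given a training set $\theta$ of $m$ examples, draw a hypothesis from the substrate conditioned on agreeing with exactly $s$ of them. Its error off the training set has a distribution $P(E\mid s,\theta)$. If that error falls as $s$ rises, reproduction is said to correlate with generalization. If it rises, one is over-training. The same scheme has since been proposed as a model of deep learning [2].

Wolpert showed that $P(E\mid s,\theta)$ is an inner product between the substrate and the distribution of targets, or *universe*. He gave examples of both behaviors for a fixed training set, and posed the problem of classifying the pairs that produce each. This paper takes up that problem for randomly drawn training sets.

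Earlier work falls into three groups. The first bounds the generalization error in terms of the probability of fitting the data. It includes the Occam and PAC-Bayesian bounds [3, 4], the shell bounds of Langford and McAllester [5], and Catoni's localized bounds [6].

The second comes from statistical mechanics [7–10]. Its simplest tool is the *annealed* approximation, which replaces the mass of hypotheses having a given training error by its expectation. Haussler et al. [9] derived rigorous upper bounds on the error from that expectation.

The third constructs bad behavior. Grünwald and Langford [11] gave priors for which Bayesian classification is inconsistent, and Zhu, Ohannessian, and Srebro [12] analyzed worst-case over-fitting as the weight on the training error varies. Non-monotone dependence on the sample size or the dimension is studied in [13, 14].

These works give bounds, approximations, and examples. The aim here is to find conditions that are both necessary and sufficient. The closest precursors are [5], [6], and [9].

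### 1.2 The questions this paper answers

1. Is anything true of the dependence of $P(E\mid s,\theta)$ on $s$, whatever the substrate and the universe? Exactly which dependences can occur?
2. Can over-training at high $s$ be foreseen from the behavior at low $s$, as suggested in [1]?
3. What property of a pair causes over-training?
4. How improbable must a good fit be for a given dependence to occur?
5. What is gained when the substrate equals the universe?

### 1.3 Overview of this paper

Section 2 sets up the problem. Section 3 answers questions (1) and (2). Section 4 classifies pairs and answers (3). Section 5 answers (4), and section 6 answers (5).

Sections 3 through 5 are asymptotic in $m$, but place no restriction on the size or structure of the substrate. Section 6 is exact. All of the results concern hypotheses drawn at random subject to their fit. They do not say what gradient descent will do.

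## 2. Preliminaries

### 2.1 Pairs and their curves

The input space $X$ has $n$ elements, and outputs are binary. The training set $\theta$ consists of a uniformly random $m$-element subset of $X$, labeled without noise by the target $f$. This is the sampling assumption of [1]. The symbol $\theta$ will also denote the subset itself.

Given $f$, a hypothesis $h$ can be identified with its error set $A=\{x:h(x)\ne f(x)\}$. Its overall error, training error, and generalization error are

$$e(h)=\frac{|A|}{n},\qquad t(h)=\frac{|A\cap\theta|}{m}=1-\frac sm,\qquad \mathrm{Er}(h)=\frac{|A\setminus\theta|}{n-m}.$$

A possible value $j/m$ of the training error is called a *level*.

A *pair* consists of a universe and a substrate $P$. The substrate does not depend on $\theta$, since otherwise every behavior would trivially be possible. We consider sequences of pairs with $m\to\infty$ and $m/n\to\alpha\in[0,1)$. In this limit

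$$\mathrm{Er}(h)=E(e(h),t(h))+o(1),\qquad E(e,t)\equiv\frac{e-\alpha t}{1-\alpha}. \tag{2.1}$$

An event holds *typically* if its probability tends to 1.

Let $I\subset[0,1]$ be a closed interval of positive length, and let $c:I\to[0,1]$ be continuous. A sequence of pairs *has curve $c$* if for each $\eta>0$ the following holds typically. Every level $t\in I$ has positive substrate mass, and the mean of $P(E\mid s,\theta)$ at that level is within $\eta$ of $c(t)$. As in [1], this mean is taken over both the hypothesis and the posterior distribution of the target.

For example, a uniform universe has curve $c(t)=1/2$. A perfectly trustworthy training error has curve $c(t)=t$.

### 2.2 Why the particular training set hardly matters

Fix a target. For a region $R$ of the $(e,t)$ plane, put

$$M_\theta(R)=P\{h:(e(h),t(h))\in R\}.$$

Let $Q(z,r)$ be the closed square with center $z$ and half-width $r$. Let $v(z,r)$ be a median of $M_\theta(Q(z,r))$.

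**Lemma 1.** *For fixed $z$ and $0<\eta<r$, typically*

$$M_\theta(Q(z,r-\eta))\le v(z,r)\le M_\theta(Q(z,r+\eta)).$$

*The convergence is uniform over targets and substrates.*

**Proof.** A *swap* exchanges a point of $\theta$ for a point outside it. The distance, in swaps, from $\theta$ to a fixed family of training sets changes by at most 1 under a swap. Expose the points of $\theta$ one at a time and apply Azuma's inequality. It follows that $\theta$ is typically within $\eta m$ swaps of any given family of probability at least $1/2$.

So many swaps leave every $e(h)$ unchanged and move every $t(h)$ by at most $\eta$. Apply this to the two families on which $M_\theta(Q(z,r))$ is respectively at most and at least its median. ∎

## 3. The curves that are possible

### 3.1 The true error lies uphill

For an interval $U$, let $N_\theta(U)=P\{h:t(h)\in U\}$. This is the histogram of training errors, and it depends on the target only through the labels in $\theta$. The next lemma says that the histogram is exponentially larger in the direction of a hypothesis's true error. Its proof uses the device of exchanging points between two samples, which goes back to Vapnik and Chervonenkis [15].

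**Lemma 2.** *Fix $z=(e,t)$ with $e\ne t$, and fix $0<\sigma<1/\max(\alpha,1-\alpha)$. Put*

$$t'=t+\sigma(e-t),\qquad \Delta=\sigma(2-\sigma)|e-t|,$$

*and let $0<\eta\le\Delta/40$. Then typically, and uniformly over targets and substrates,*

$$N_\theta([t'-10\eta,\,t'+10\eta])\ \ge\ \exp(\Delta^2m/10)\,M_\theta(Q(z,\eta)).$$

**Proof.** Let $k=\lfloor\sigma(1-\alpha)m\rfloor$, which is at most $\min(m,n-m)$ for large $m$. Form $\theta'$ by exchanging $k$ random points of $\theta$ for $k$ random points outside it. The pair $(\theta,\theta')$ has the same distribution as $(\theta',\theta)$.

Given $h$ and $\theta$, the training error of $h$ on $\theta'$ has mean

$$t(h)+\sigma(e(h)-t(h))+o(1).$$

It deviates from this mean by $d$ or more with probability at most $4\exp(-d^2m/2)$. This is Hoeffding's inequality for sampling without replacement [16], applied to the removed points and to the added points.

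Let $Q'=[e-3\eta,e+3\eta]\times[t'-10\eta,t'+10\eta]$. Let $L$ be the mass of the hypotheses that lie in $Q(z,3\eta)$ under $\theta$ and in $Q'$ under $\theta'$.

First condition on $\theta$. For a hypothesis in $Q(z,3\eta)$, the mean training error on $\theta'$ is within $9\eta+o(1)$ of $t'$. By Markov's inequality, typically

$$L\ge\tfrac12M_\theta(Q(z,3\eta)).$$

Now condition on $\theta'$. For a hypothesis in $Q'$, the mean training error on $\theta$ is within $16\eta+o(1)$ of $e+(1-\sigma)^2(t-e)$. That number is at distance $\Delta$ from $t$. Landing in $Q(z,3\eta)$ therefore requires a deviation of at least $\Delta/2$, which has probability at most $4\exp(-\Delta^2m/8)$. By Markov's inequality, typically

$$L\le\exp(-\Delta^2m/9)\,M_{\theta'}(Q').$$

These two bounds and Lemma 1 show that typically $M_{\theta'}(Q')\ge\exp(\Delta^2m/10)\,v(z,2\eta)$. Since $\theta'$ is distributed as $\theta$, the same is true of $M_\theta(Q')$. A second use of Lemma 1 finishes the proof. ∎

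### 3.2 The classification of curves

Define

$$\lambda=\begin{cases}1,&\alpha\le1/2,\\ (1-\alpha)/\alpha,&\alpha>1/2,\end{cases}\qquad \hat c(t)=t+\lambda\,(c(t)-t).$$

**Theorem 1.** *A continuous function $c:I\to[0,1]$ is the curve of some sequence of pairs if and only if there are no $u,u'\in I$ with*

$$\hat c(u')<u<u'<\hat c(u). \tag{3.1}$$

*When there are none, $c$ can be obtained for any prescribed sequence of input spaces and targets, with all but a vanishing part of $P(E\mid s,\theta)$ concentrated near $c(1-s/m)$.*

**Proof of necessity.** Suppose that (3.1) holds. By continuity we may take $u$ and $u'$ interior to $I$. Choose disjoint closed intervals $U,U'\subset I$ centered on them, and $0<\eta<1/2$, so that

$$u'<\hat c(t)-3\eta\quad(t\in U),\qquad \hat c(t)+3\eta<u\quad(t\in U').$$

Let $R$ be the compact set of points $(e,t)\in[0,1]\times U$ with $E(e,t)\ge c(t)-3\eta$. Note that

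$$e-t=(1-\alpha)(E(e,t)-t),\qquad \frac{\lambda}{1-\alpha}=\frac1{\max(\alpha,1-\alpha)}.$$

Hence each point of $R$ satisfies $u'=t+\sigma(e-t)$ for a value of $\sigma$ allowed in Lemma 2. By compactness the corresponding $\Delta$ is bounded away from 0. Cover $R$ by finitely many sufficiently small squares and apply the lemma to each. For some $\gamma>0$, typically

$$N_\theta(U')\ge e^{\gamma m}M_\theta(R). \tag{3.2}$$

This is uniform over targets. So for a typical labeled training set, (3.2) has posterior probability $1-o(1)$.

Generalization errors are at most 1, and at each level $t\in U$ their mean is at least $c(t)-\eta$. They are therefore at least $c(t)-2\eta$ with probability at least $\eta/2$. Thus the posterior mean of $M_\theta(R)/N_\theta(U)$ is at least $\eta/2$. Some target consistent with $\theta$ must then satisfy both (3.2) and $M_\theta(R)\ge\eta N_\theta(U)/4$.

It follows that typically $N_\theta(U')>N_\theta(U)$, which is a statement about the labeled training set alone. The same argument, applied to the points with $t\in U'$ and $E(e,t)\le c(t)+3\eta$, gives $N_\theta(U)>N_\theta(U')$. This is a contradiction.

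**Proof of sufficiency.** Write $t\to t'$ when $t'$ lies strictly between $t$ and $\hat c(t)$. By hypothesis this relation has no cycle of length two.

It then has no cycle at all. In a shortest cycle, let $y$ be the largest point, with $x\to y\to z$. If $x<z$, then $x\to z$, which shortens the cycle. If $z\le x$, then $y\to x$, which gives a cycle of length two.

Fix $\varepsilon>0$ and $0<\delta<\lambda\varepsilon/4$. Choose finitely many points $t_i\in I$ such that every point of $I$ is within $\delta$ of one of them. Obtain $E_i$ by moving $c(t_i)$ toward $t_i$ through a distance $\min(\varepsilon,|c(t_i)-t_i|)$. Define a *core* family of error sets for each $i$ as follows.

- If $\alpha\le1/2$, fix a set of size $\lfloor E_in\rfloor$. Alter exactly $\lfloor|E_i-t_i|m\rfloor$ points in all possible ways, deleting them if $t_i<E_i$ and adding them otherwise.
- If $\alpha>1/2$, fix a set of size $\lfloor t_in\rfloor$. Alter exactly $\lfloor|E_i-t_i|(n-m)\rfloor$ points in all possible ways, adding them if $t_i<E_i$ and deleting them otherwise.

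Typically the fixed set has the same density inside and outside $\theta$, up to $o(1)$. The training errors in the core then lie, up to $o(1)$, between $t_i$ and $t_i+\lambda(E_i-t_i)$. The value $t_i+o(1)$ is attained by placing all but $o(m)$ of the alterations inside $\theta$ in the first case, and outside $\theta$ in the second.

Let $H_i$ consist of all sets that differ from a member of the core in at most $2\delta m$ points. Typically:

(a) every training error in $H_i$ is within $3\delta$ of the interval between $t_i$ and $t_i+\lambda(E_i-t_i)$;

(b) every level within $\delta$ of $t_i$ is attained in $H_i$;

(c) every overall error in $H_i$ is within $3\delta$ of $\alpha t_i+(1-\alpha)E_i$.

List the $t_i$ so that all arrows point forward. Let the substrate be a mixture of the uniform distributions on the $H_i$, in which each family has $m2^n$ times the total weight of its predecessors.

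Consider a level $u\in I$, and take $t_j$ within $\delta$ of it. Suppose that $H_i$ attains $u$ and $|u-t_i|>5\delta$. Then (a) and $4\delta<\lambda\varepsilon$ give $t_i\to t_j$. By (b), $H_j$ also attains $u$, and any one of its members outweighs a total of $m$ times all the earlier families.

So with conditional probability at least $1-1/m$, a hypothesis at level $u$ comes from a family with $|u-t_i|\le5\delta$. By (c) and (2.1), its generalization error is $E_i+O(\delta/(1-\alpha))$. For small $\delta$ this is within $2\varepsilon$ of $c(u)$. Finally let $\varepsilon$ tend to 0 slowly with $m$. ∎

### 3.3 Consequences of Theorem 1

Something can be known a priori, then, but it is only (3.1). If hypotheses with training error $u$ really have error above $u'$, then hypotheses with training error $u'$ cannot really have error below $u$. (When $\alpha>1/2$, both gaps are first multiplied by $\lambda$.)

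**Example.** Every continuous curve with $c(t)\ge t$ is possible. Without any noise, there can be any number of episodes of over-training, in any locations. The generalization error can even rise throughout training.

**Example.** Suppose that $c$ is possible on $[b,1]$ and that $\hat c\ge b$ there. Then every continuous extension to $[0,b]$ with $c(t)\ge t$ is possible. In this case the behavior at low $s$ gives no warning of over-training, and question (2) has a negative answer.

**Example.** Suppose that the substrate gives each hypothesis and its negation the same probability. Then a curve on $[0,1]$ satisfies $c(1-t)=1-c(t)$. For $\alpha\le1/2$, Theorem 1 forces $t+c(t)\le1$ whenever $t<1/2$, in every universe.

If $c$ has Lipschitz constant $C$, then (3.1) requires $\lambda(C+1)>2$. So every Lipschitz curve becomes possible once $\alpha$ is close enough to 1. The complete freedom that [1] finds for a fixed training set returns, for random training sets, as they come to exhaust the input space.

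## 4. The pairs that are possible

### 4.1 Landscapes

A curve records only the hypotheses that dominate at each level. To classify pairs we keep track of all of them. In this section and the next, each universe consists of a single target.

A sequence of pairs *has landscape* $F:[0,1]^2\to[0,\infty]$ if $F$ is lower semicontinuous and the following hold at each point $z$.

- For every neighborhood $R$ of $z$ and every $L>F(z)$, typically $M_\theta(R)\ge e^{-mL}$.
- For every $L<F(z)$, there is a neighborhood $R$ of $z$ for which typically $M_\theta(R)\le e^{-mL}$.

Every sequence has a subsequence with a landscape. To see this, pass to a subsequence along which $-m^{-1}\log v(z,r)$ converges in $[0,\infty]$ for each rational square. Define $F(z)$ as the supremum of these limits over the rational squares having $z$ in their interior. Lemma 1 gives both properties.

Write $\mathrm{kl}(\cdot\|\cdot)$ for binary relative entropy and $\operatorname{logit}u=\log(u/(1-u))$. Put

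$$K(e,t)=\mathrm{kl}(t\|e)+\frac{1-\alpha}{\alpha}\,\mathrm{kl}(E(e,t)\|e),$$

omitting the second term when $\alpha=0$. This is the exponential rate of the probability that a single hypothesis of overall error $e$ has training error $t$. It satisfies

$$\partial_tK(e,t)=\operatorname{logit}t-\operatorname{logit}E(e,t). \tag{4.1}$$

The annealed approximation amounts to assuming that $F-K$ does not depend on $t$.

The *over-fitted region* is $D=\{(e,t):0\le t\le e<1,\ E(e,t)\le1\}$.

**Theorem 2.** *A function on $D$ is the restriction of a landscape if and only if it has the form $K+\psi$, where $\psi:D\to[0,\infty]$ is lower semicontinuous and nonincreasing in $t$. Every such function is obtained from substrates that are finite mixtures of random codes.*

The construction is in appendix A. The proof of necessity uses a leave-one-out calculation of the kind behind temperature bounds for Gibbs distributions (compare [6]). Here the calculation is localized, so that no convexity is needed.

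**Proof of necessity.** We have $F\ge K$ by Markov's inequality. Fix $e\in(0,1)$, and suppress it from $F$, $K$, and $\psi=F-K$. Let $t_{\min}$ be the least $t$ with $(e,t)\in D$. Then $F=\infty$ to the left of $t_{\min}$.

*Step 1.* Let $g$ be smooth on $[0,1]$. Suppose that $F-g$ has a unique minimizer $u$, with $u<e$ and $F(u)<\infty$. The claim is that

$$u>t_{\min}\quad\text{and}\quad g'(u)\le K'(u). \tag{4.2}$$

Restrict the substrate to $|e(h)-e|\le\rho_m$, and define

$$\mu_\theta(h)\propto P(h)\exp(mg(t(h))).$$

If $\rho_m\to0$ slowly enough, the restriction preserves the landscape's lower bound on the mass at $(e,u)$. The upper bounds and compactness then show that $t(h)\to u$ in probability under $\mu_\theta$.

Write $\theta=\theta^-\cup\{x\}$, with $x$ uniform outside $\theta^-$. On the same hypotheses define

$$\nu(h)\propto P(h)\exp\big(mg(|A\cap\theta^-|/m)\big).$$

The ratio $\mu_\theta/\nu$ is proportional to $\exp\big(1_{x\in A}\,(g'(t(h))+O(1/m))\big)$. It is bounded above and below, so $t(h)\to u$ under $\nu$ as well.

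Put $b=\exp g'(u)$ and $p=\nu\{x\in A\}$. By symmetry among the points of $\theta$,

$$u=\mathbb E\,\mu_\theta\{x\in A\}+o(1)=\mathbb E\,\frac{pb}{1-p+pb}+o(1).$$

Since $\nu$ does not depend on $x$, averaging over $x$ gives $\mathbb Ep\to E\equiv E(e,u)$, and $E>u$.

If $b\ge1$, the displayed equation gives $u\ge E$, which is false. So $b<1$, and the fraction is a convex function of $p$. Jensen's inequality yields

$$u\ge\frac{Eb}{1-E+Eb}.$$

Hence $u>0$, $E<1$, and $\log b\le\operatorname{logit}u-\operatorname{logit}E$. By (4.1), this is (4.2).

*Step 2.* Suppose that $\psi(t_0)<\psi(t_1)$ for some $t_{\min}\le t_0<t_1\le e$. By lower semicontinuity we may assume $t_1<e$. For the same reason there are $\eta>0$ and $t_2\in(t_1,e)$ with $\psi>\psi(t_0)+4\eta$ on $[t_1,t_2]$.

Choose a smooth $g$ such that:

- $|g-K|\le\eta$ on $[t_{\min},t_1]$, and $g'>K'$ on $(t_{\min},t_1]$;
- $g\le K+\eta$ on $[t_1,t_2]$;
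- $g\le-\psi(t_0)-3\eta$ on $[t_2,1]$.

The first requirement can be met because $K'$ is integrable and tends to $-\infty$ at $t_{\min}$.

Now $F-g$ is at most $\psi(t_0)+\eta$ at $t_0$, and at least $\psi(t_0)+3\eta$ on $[t_1,1]$. So all its minimizers lie in $[t_{\min},t_1)$. This remains true after adding $\sigma t$ to $g$, for $0<\sigma<\eta$.

The minimum value is a concave function of $\sigma$, and the minimizer is unique wherever that function is differentiable. Choosing such a $\sigma$ contradicts (4.2). ∎

Replacing error sets by their complements gives the mirror image of Theorem 2 for $t\ge e$.

### 4.2 What causes over-training

Up to its landscape on $D$, a pair is thus specified by one function $\psi$, subject to one monotonicity condition. The value $\psi(e,e)$ measures how rare hypotheses of error $e$ are. The growth of $\psi(e,t)$ as $t$ falls measures their lack of variety: they resemble one another too much for the expected share of them to get lucky.

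Where the minimum is finite, the errors that dominate near level $t$ are those that minimize $K(e,t)+\psi(e,t)$. Over-training is an upward movement of this minimizer as $t$ falls, at least when $\alpha=0$, so that $e$ is the generalization error.

Take $\alpha=0$, and let $t<t'\le e'<e$. Suppose that $e$ dominates at $t$ and $e'$ dominates at $t'$. Adding the two inequalities that express this, and using (4.1), gives

$$\psi(e',t)-\psi(e',t')\ \ge\ \psi(e,t)-\psi(e,t')+(t'-t)(\operatorname{logit}e-\operatorname{logit}e').$$

By Theorem 2 the right side is positive. Such over-training therefore occurs only when the better hypotheses run out of variety faster than the worse ones. The annealed approximation can never display it.

## 5. The price of a curve

The substrates in the proof of Theorem 1 use extremely unequal weights. The next result says exactly which over-fitted curves remain when the probability of a good fit is bounded below.

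Let $\alpha=0$ and $I=[a,b]$, and suppose that $t<c(t)<1$ on $I$. Let $c^*(u)$ be the maximum of $c$ on $[a,\min(u,b)]$, and define

$$\mathcal A(c)=\int_a^1\big[\operatorname{logit}c^*(u)-\operatorname{logit}u\big]_+\,du .$$

This is the area between the running maximum of the curve and the diagonal, on the logit scale.

**Theorem 3.** *Suppose that a sequence has curve $c$, and that the hypotheses with exactly $\lceil am\rceil$ training errors typically have mass at least $e^{-mB}$. Then $B\ge\mathcal A(c)$. Conversely, there is a sequence with curve $c$ for which that mass is typically at least $e^{-m\mathcal A(c)-o(m)}$.*

**Proof.** The converse is proved in appendix B. For the bound, pass to a subsequence with a landscape $F$, and put $J(t)=\min_eF(e,t)$. Markov's inequality shows that $F(1,t)=\infty$ for $t<1$.

As in section 3.2, for each $\eta>0$ a fixed positive fraction of the mass at every level $t\in I$ typically has error at least $c(t)-\eta$. Compactness and lower semicontinuity now give two facts.

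- There is an $e\ge c(a)$ with $F(e,a)\le B$.
- For each $t\in(a,b)$ there is an $e\ge c(t)$ with $F(e,t)=J(t)$.

Fix $0<\eta<\min_I(c(t)-t)$. Put $t_0=a$. Let $t_{i+1}$ be the first point of $(t_i,b)$ at which $c$ equals $c(t_i)+\eta$, and let $t_k$ be the last point so obtained. The choice of $\eta$ ensures that $t_{i+1}<c(t_i)$.

Set $B_0=B$ and $B_i=J(t_i)$ for $1\le i\le k$. Also set $t_{k+1}=c(t_k)$ and $B_{k+1}=0$. At each $t_i$, apply Theorem 2 to the error $e\ge c(t_i)$ found above. With (4.1) and $F\ge0$, this gives

$$B_i-B_{i+1}\ge\int_{t_i}^{t_{i+1}}\big(\operatorname{logit}c(t_i)-\operatorname{logit}u\big)\,du\qquad(0\le i\le k).$$

On $[t_i,t_{i+1}]$ we have $c^*\le c(t_i)+\eta$, and beyond $t_k$ we have $c^*\le c(t_k)+\eta$. Summing over $i$ and letting $\eta\to0$ gives $B\ge\mathcal A(c)$. ∎

Replacing $c^*$ by $c(a)$ gives $B\ge\mathrm{kl}(a\|c(a))$, which is the familiar Occam or PAC-Bayesian inequality. Theorem 3 is its exact counterpart for whole curves.

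It also shows that over-training is free. A curve whose worst generalization occurs at its best fit costs no more than that one point does. What costs extra is improvement achieved while a gap between the two errors is open.

## 6. When the substrate is the true prior

One might hope that perfect agreement between substrate and universe would exclude the stranger curves. Away from the single level $t=0$, it excludes none.

To see this, let $P'$ produce the curve $c$ for the target $f$ on an interval $I\subset(0,1]$. Take both the universe and the substrate to be

$$(1-1/m)\,\delta_f+(1/m)\,P'.$$

The target is typically $f$, and the first term then contributes only to level 0. So the curve is still $c$.

What agreement does guarantee can be stated exactly if we ask for improvement at every question. Give each input a weight $\beta_x\in[0,\infty]$, and define

$$P_\beta(h)\propto P(h)\exp\Big(-\sum_{x:\,h(x)\ne f(x)}\beta_x\Big).$$

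Training on $\theta$ corresponds to raising the weights of its points from 0 to $\infty$. Assume that $P(f)>0$. Call $(P,f)$ *monotone* if, for every question $q$, the accuracy $P_\beta\{h(q)=f(q)\}$ is nondecreasing in every weight. For $T\subset X$, put $W(T)=P\{h=f\text{ on }T\}$.

**Theorem 4.** *(a) The pair $(P,f)$ is monotone if and only if*

$$W(S\cup T)\,W(S\cap T)\ge W(S)\,W(T)\quad\text{for all }S,T\subset X. \tag{6.1}$$

*(b) The pair $(P,f)$ is monotone for every $f$ in the support of $P$ if and only if $P$ is a product, over disjoint sets of inputs, of distributions of two kinds: uniform distributions on affine subspaces over $\mathbb F_2$, and distributions on two complementary patterns.*

Part (a) is an application of the FKG inequality [17]. For linear codes the conclusion is a case of the Griffiths–Kelly–Sherman inequalities [18]. The argument for (b) resembles the proof that binary almost affine codes are affine [19].

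**Proof.** (a) Take all weights in $\{0,\infty\}$. Monotonicity then says that $W(T\cup\{q\})/W(T)$ is nondecreasing in $T$, which is equivalent to (6.1).

Conversely, assume (6.1). By continuity it suffices to treat finite weights. The factor contributed by $x$ to $P_\beta$ is proportional to $1+(e^{\beta_x}-1)1_{h(x)=f(x)}$. Expanding the product shows that the accuracy at $q$ is the mean of $W(T\cup\{q\})/W(T)$, where $T$ has probability proportional to

$$W(T)\prod_{x\in T}(e^{\beta_x}-1).$$

This distribution satisfies the FKG lattice condition, so nondecreasing functions of $T$ have nonnegative covariance. For $\beta_x>0$, the derivative of the accuracy in $\beta_x$ is a positive multiple of the covariance of $1_{x\in T}$ with $W(T\cup\{q\})/W(T)$. It is therefore nonnegative.

(b) For an affine subspace, $W(T)=2^{-\operatorname{rank}T}$, and rank is submodular. For two complementary patterns, $W$ is constant on nonempty sets. Both satisfy (6.1), and so do products of them.

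For the converse, condition $P$ on any possible partial assignment, and consider two inputs $x$ and $q$ whose outputs are still undetermined. If the outputs are dependent, then each value of $h(x)$ lowers the probability of one value of $h(q)$. Monotonicity for all targets requires that value to become impossible. Hence:

(∗) The outputs at $x$ and $q$ are independent, or always equal, or always opposite.

Choose a maximal set $B$ of inputs whose outputs are non-constant and jointly independent. Let $T\subset B$ and $q\notin B$. Apply (∗) to assignments of $T$ that differ in one place. It follows that either every assignment of $T$ determines $h(q)$, or $h(q)$ is independent of the outputs on $T$.

By maximality, $h(q)$ is a function of the outputs on $B$. Taking $T=B\setminus\{x\}$ shows that flipping $h(x)$ flips $h(q)$ either always or never. So the function is affine.

Suppose that it involves both $x$ and another input $x'$. Then $h(q)$ is independent of the outputs on $B\setminus\{x\}$, yet flipping $h(x')$ exchanges its two conditional probabilities. Hence $h(x)$ is a fair bit. A biased bit can thus appear only in copies and negations of itself, which gives the stated form. ∎

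## 7. Conclusion

This paper has determined what can be said in advance about the connection between the fit of a random hypothesis and its error off the training set. Its main findings are:

1. There is one a priori constraint on continuous curves, namely the exclusion of (3.1), and there is no other. It is the same for all training sets that cover at most half of the input space, and it fades as they come to cover all of it.

2. On the over-fitted side, pairs are classified by a function $\psi$ that is monotone in the training error. Over-training occurs when good hypotheses exhaust their variety before bad ones do.

3. The least description length compatible with an over-fitted curve is the area $\mathcal A(c)$.

4. Using the correct prior does not restrict the curve away from exact reproduction. It guarantees improvement at every question only for affine codes and repeated bits.

Three problems remain open:

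1. Theorem 2 describes each side of the diagonal separately. Which combinations of the two sides can occur together?

2. The constructions here are tailored to the target. Which curves are possible for a particular substrate, such as a neural net with Gaussian weights?

3. Is there a counterpart of Theorem 1 for the meta-generalization of [1, section 5], in which generalizers are drawn at random subject to their leave-one-out error?

## Appendix A. Building landscapes from random codes

This appendix completes the proof of Theorem 2. The building block is Derrida's random energy model [20].

Fix $(e,t_0)\in D$ and $\gamma>0$. Draw

$$N=\lceil\exp(m(K(e,t_0)+\gamma))\rceil$$

independent, uniformly random error sets of size $\lfloor en\rfloor$. For any $\theta$, the number of them at level $j/m$ is binomial with parameters $N$ and $q_j$, where $q_j$ is a hypergeometric probability. By Stirling's formula, the $q_j$ have exponential rate $K(e,\cdot)$.

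Markov's and Chebyshev's inequalities give the following with probability $1-o(1)$, for all $j$ at once.

- The number at level $j/m$ is at most $m^2Nq_j$. In particular, it is zero when $Nq_j<m^{-2}$.
- It is at least $Nq_j/2$ when $Nq_j\ge m^3$.

By averaging, some fixed list has these properties for typical $\theta$. Call the uniform distribution on such a list a *code for $(e,t_0)$*.

Let $\gamma\to0$ slowly. The landscape of the code is then infinite unless the overall error is $e$. On that line it is infinite for $t<t_0$, and equals $K(e,t)$ for $t_0\le t\le e$.

Now let $\psi$ be as in Theorem 2, and put $F=K+\psi$. Choose triples $(e_i,t_i,y_i)$ that are dense in the set

$$\{(e,t,y):(e,t)\in D,\ \psi(e,t)\le y<\infty\}.$$

For fixed $k$, give weight $\exp(-my_i)/k$ to a code for $(e_i,t_i)$, for each $i\le k$. Give the remaining weight to the hypothesis that is always wrong, which does not affect $D$.

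For $t_i\le t\le e_i$, the $i$th code contributes the exponent $y_i+K(e_i,t)$. This is at least $F(e_i,t)$, because $\psi$ is nonincreasing. For $t>e_i$ its exponent is at least $y_i\ge F(e_i,e_i)$. Together with lower semicontinuity, this gives the required upper bounds on mass near each point of $D$, with neighborhoods that do not depend on $k$.

By density, each required lower bound holds once $k$ is large enough. Only countably many conditions need to be met, so letting $k\to\infty$ slowly completes the construction. ∎

## Appendix B. Attaining the area bound

This appendix proves the converse in Theorem 3.

Let $\mathcal A_t$ be the area associated with the restriction of $c$ to $[t,b]$. It is continuous and nonincreasing in $t$. Its definition gives $\mathcal A_t\ge\mathrm{kl}(t\|c(t))$, and

$$\mathcal A_t-\mathcal A_u\ge\mathrm{kl}(t\|c(t))-\mathrm{kl}(u\|c(t))\quad\text{for }t\le u\le\min(b,c(t)). \tag{B.1}$$

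Fix $\varepsilon>0$, and put $G(t)=\mathcal A_t+\varepsilon(1-t)$. Take a grid $a=t_0<t_1<\dots<b$ of mesh $\delta$, and put $e_i=c(t_i)$. Give a code for $(e_i,t_i)$ the weight

$$\exp\big(-m[G(t_i)-\mathrm{kl}(t_i\|e_i)]\big).$$

These weights sum to less than 1 for large $m$. Give the remainder to the hypothesis that is always wrong. Keep the constant $\gamma$ of appendix A fixed, and small enough that the $i$th code typically has no member at any level below $t_i-\delta$.

At a level $u\ge t_i-\delta$, that code typically contributes mass at most $\exp(-mG_i(u)+o(m))$, where

$$G_i(u)=G(t_i)-\mathrm{kl}(t_i\|e_i)+\mathrm{kl}(u\|e_i).$$

Equality holds for $t_i\le u\le e_i$.

For $u\in[t_i,b]$ we have

$$G_i(u)\ge G(u)+\varepsilon\min(u-t_i,\ e_i-t_i).$$

When $u\le e_i$ this is (B.1). When $u>e_i$ it follows from (B.1) at $e_i$, because $G$ is decreasing.

On the other hand, the last grid point $t_j\le u$ has $G_j(u)\to G(u)$ as $\delta\to0$, uniformly in $u$. The differences $e_i-t_i$ are bounded away from 0. So for small $\delta$, all but an exponentially small fraction of the mass at each level $u\in I$ comes from codes with $|e_i-c(u)|\le\varepsilon$.

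The mass with exactly $\lceil am\rceil$ errors is at least $\exp(-mG(a)-o(m))$, and $G(a)\le\mathcal A(c)+\varepsilon$. Letting $\varepsilon\to0$ slowly finishes the proof. ∎
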